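\documentclass[onecolumn,pre,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\GIRG}{\mathrm{GIRG}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The optimal cost of detecting weak geometry in scale-free networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much of a network must be inspected before its latent geometry shows? We answer this question for geometric inhomogeneous random graphs with $n$ vertices, degree exponent $\tau\in(2,3)$, fixed dimension and any fixed temperature $T>1$. The network is accessed through vertex, degree, neighbor and pair queries, with randomly ordered adjacency lists. We prove that, up to polylogarithmic factors, $n^{\phi}$ queries are necessary and sufficient, where
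\[
\frac1\phi=\frac1{\tau-2}+\frac1{\min(2T-2,\,\tau-2)}.
\]
The lower bound holds for every adaptive algorithm that tests against the Chung-Lu model. The matching test also rules out all independent-edge models whose connection probabilities are within a constant factor of Chung-Lu, including degree-corrected block models with affinities bounded above and below. The optimal strategy changes at $T=\tau/2$. Below this point it closes a triangle at a single hub. Above it, it finds a clique among hubs, and the exponent no longer depends on the temperature. When $\tau$ is known, we also estimate $T$ consistently with the optimal number $n^{\phi+o(1)}$ of queries.
\end{abstract}

\maketitle

\section{Introduction}
Many network models explain connections by proximity in a hidden space~\cite{boguna2021}. Together with heavy-tailed vertex weights, this idea leads to the $\mathbb S^1$ model~\cite{serrano2008}, the hyperbolic random graph~\cite{krioukov2010} and the geometric inhomogeneous random graph (GIRG)~\cite{bringmann2019}. A temperature $T$ sets how strongly distance matters. For $T<1$, low-degree triangles are abundant, and they separate these models from the non-geometric Chung-Lu model~\cite{chung2002,michielan2022}. For $T>1$ the geometry is called weak. Clustering then vanishes as the network grows, yet a range of real networks is best fitted in this regime~\cite{kolk2024}.

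Michielan and Stegehuis~\cite{source} asked for the optimal way to detect weak geometry. They maximize the ratio between the orders of magnitude of a subgraph count in the two models. They find that cliques on more than $2T$ vertices, with restricted degrees, carry a signal at every temperature. They also ask whether statistics outside their class do as well, and suggest that degree-based subgraphs could be used to estimate $T$.

A ratio of counts only compares subgraph statistics with one another, and it ignores how hard the subgraphs are to find. Here we measure a method by the number of queries it makes to the network. This puts subgraph counts, random walks, spectral methods and embeddings on one scale, and it bounds their running times from below. For degree exponents $\tau\in(2,3)$ and fixed $T>1$, we determine the optimum over all methods, up to polylogarithmic factors, in the standard query model for general graphs~\cite{kaufman2004} with randomly ordered lists.

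The optimum is always polynomially smaller than $\sqrt n$, and it is attained by searching for a degree-restricted subgraph. In this sense, nothing outside the family proposed in~\cite{source} does better. The same cost suffices to exclude community structure of bounded strength, which a rejection of the Chung-Lu model alone would not do. Finally, the same searches give a consistent estimator of the temperature with the optimal exponent.

Our exponent has a transition at $1/T=2/\tau$. Van der Kolk, Serrano and Bogu\~n\'a found this point in the finite-size decay of clustering in the $\mathbb S^1$ model, and called its two sides quasi-geometric and non-geometric~\cite{kolk2022}. They later observed numerically that embeddings become unreliable there~\cite{kolk2024}. In our setting, it is the point where the optimal algorithm changes and where the exponent of its cost stops growing.

Sharp results on geometry detection have mostly concerned high-dimensional models in which the whole graph is observed~\cite{bubeck2016,du2026}. Query bounds are known for planted subgraphs and for other testing problems on random graphs~\cite{huleihel2021,marcussen2025,wan2026}. Temperatures are usually fitted from clustering~\cite{kolk2024} or by Bayesian methods~\cite{gong2026}. We know of no earlier query bounds for weak geometry. Our lower bound follows the classical plan of showing that an algorithm sees only a forest~\cite{goldreich2002}. The difficulty is that the algorithm sees the exact degrees of hubs, whose neighborhoods overlap, and that the vertices it visits may span many edges that it has not found.

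\paragraph*{Organization of the paper.} Section~\ref{sec:model} defines the models and states the results. Sections~\ref{sec:tri} and~\ref{sec:cli} analyze the two searches, and Section~\ref{sec:temp} combines them into an estimator. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conc} concludes. Appendix~\ref{ap} contains three elementary inequalities.

\section{Model}\label{sec:model}
Fix $\tau\in(2,3)$ and write $a=\tau-2$. Each of the $n$ vertices has an independent weight $w_v$ with density $\rho(w)=(\tau-1)w^{-\tau}$ on $[1,\infty)$. The mean weight is $\mu$, and the size-biased density is $\rho^*(w)=w\rho(w)/\mu=aw^{-1-a}$. Each vertex also has an independent uniform position $x_v$ on the torus $\mathbb R^d/\mathbb Z^d$ with the maximum norm. Put $V(x)=(2|x|)^d$, which is uniform on $[0,1]$ when $x$ is uniform. Given weights and positions, the edges of $\GIRG(T)$ are independent, with probabilities
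\begin{equation}\label{eq:p}
p_{uv}=\min\Big(1,\frac{w_uw_v}{\mu n}K_T(x_u-x_v)\Big),\qquad K_T=\Big(1-\frac1T\Big)V^{-1/T}.
\end{equation}
This is the high-temperature model of~\cite{source}, normalized by $\int K_T=1$ so that the limiting degree distribution does not depend on $T$. The case $T=\infty$ is the Chung-Lu model, with probabilities $\bar p_{uv}=\min(1,w_uw_v/(\mu n))$.

For $\Lambda\ge1$, let $\mathcal N_\Lambda$ be the following class of null models. The weights are as above. Given the weights and any further latent variables, the edges are independent, with probabilities in $[\bar p_{uv}/\Lambda,\Lambda\bar p_{uv}]$. The class contains the Chung-Lu model and all degree-corrected block models with affinities in $[1/\Lambda,\Lambda]$, whatever the number of blocks.

\paragraph*{Queries.} An algorithm knows $n$ and $\tau$. At unit cost it may request
\begin{itemize}
\item a uniformly random vertex (vertex query);
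\item the degree $D_v$ of a vertex it has seen (degree query);
\item the $i$th entry of the adjacency list of such a vertex (neighbor query);
\item whether two such vertices are adjacent (pair query).
\end{itemize}
The lists are in independent, uniformly random orders. Queries may be adaptive and randomized, and computation is unrestricted. The \emph{transcript} is the sequence of queries and answers. By exchangeability, labels in a GIRG carry no information, so we name vertices in order of appearance.

\paragraph*{Results.} Define
\begin{equation}
\theta=\min(2T-2,\,a),\qquad
\phi=\frac{a\theta}{a+\theta}=
\begin{cases}
\dfrac{2(T-1)(\tau-2)}{2T+\tau-4}, & 1<T\le\tau/2,\\[2ex]
\dfrac{\tau-2}{2}, & T\ge\tau/2.
\end{cases}
\end{equation}

\begin{theorem}[Detection]\label{thm:main}
Fix $\tau\in(2,3)$ and $T\in(1,\infty)$. There is a constant $C=C(\tau,T)$ such that the following hold in every fixed dimension as $n\to\infty$.
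\begin{enumerate}
\item[(i)] There is a test, depending only on $n,\tau,T$, that uses at most $n^\phi(\log n)^C$ queries and computation steps. With probability tending to one, it accepts $\GIRG(T')$ for each fixed $T'\in(1,T]$, and rejects each model in $\mathcal N_\Lambda$ for each fixed $\Lambda$.
\item[(ii)] Fix $T'\in(T,\infty]$. For every algorithm with at most $n^\phi(\log n)^{-C}$ queries, the total variation distance between its transcripts on $\GIRG(T)$ and $\GIRG(T')$ tends to zero. In particular, it cannot distinguish $\GIRG(T)$ from the Chung-Lu model with non-vanishing advantage.
\end{enumerate}
\end{theorem}

\begin{theorem}[Temperature]\label{thm:temp}
Fix $\tau\in(2,3)$. There is an algorithm, depending only on $n$ and $\tau$, with the following property. On $\GIRG(T)$, for any fixed $d$ and $T\in(1,\infty)$, it halts with high probability within $n^{\phi+o(1)}$ queries and computation steps, and its output converges to $T$ in probability.
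\end{theorem}

By Theorem~\ref{thm:main}(ii), no estimator that is consistent for all $T>1$ achieves a smaller exponent at any $T$. As an example, for $\tau=2.4$ the exponent increases from $0$ to $1/5$ as $T$ goes from $1$ to $1.2$, and equals $1/5$ from there on.

\paragraph*{Notation.} We write $L=\log n$ and take $n$ large. Constants $c,C>0$ may depend on $\tau,T,d,\Lambda$. The relation $X\lesssim Y$ means $X\le L^{O(1)}Y$ for large $n$, with an absolute exponent. We put
\begin{equation}
s=\frac\theta2,\qquad \beta=\frac1{1+s},\qquad b_{uv}=\frac{w_uw_v}{n},\qquad \kappa_b=\min(1/b,V^{-\beta}),\qquad \kappa_0=V^{-\beta}.
\end{equation}
Then $2/3<\beta<1$ and $\beta\ge1/T$, so that $p_{uv}\le b_{uv}\kappa_{b_{uv}}(x_u-x_v)$. Lemma~\ref{lem:conv} in the appendix shows that
\begin{equation}\label{eq:conv}
\|\kappa_0*\kappa_0*\kappa_b\|_\infty\le Cb^{\theta-1}\qquad(0<b\le1).
\end{equation}

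\section{Triangle search: $1/T>2/\tau$}\label{sec:tri}

\paragraph*{Finding hubs.} Both searches reach hubs by taking a random neighbor of a random vertex, as in acquaintance immunization~\cite{cohen2003}. We call this a \emph{probe}. Call a vertex \emph{light} if its weight is at most $2$. Let $\mathcal D$ be the event that
\begin{itemize}
\item $D_v\le L^2w_v$ for every $v$;
\item every $v$ with $w_v\ge L^2$ has at least $w_v/L$ light neighbors;
\item for every $M\in[1,\sqrt n]$, at least $cnM^{-1-a}$ weights lie in $[M,2M]$.
\end{itemize}
Then $\Prob(\mathcal D)\to1$, both in the GIRG and uniformly over $\mathcal N_\Lambda$. Indeed, with high probability all weights are at most $n$, their sum is at most $2\mu n$, and half of the vertices are light. Condition on the weights, and also on $x_v$ in the GIRG or on the latent variables in a null model. The degree of $v$ and its number of light neighbors are then sums of independent indicators with means in $[cw_v,Cw_v]$. Chernoff's bound gives the first two properties. Applied to a geometric grid of weight intervals, it also gives the third.

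For $L^{10}\le M\le\sqrt n$, an \emph{$M$-hub} is a vertex with $M/L^2\le D_v+1\le3L^2M$. On $\mathcal D$, every vertex with weight in $[M,2M]$ is an $M$-hub, and every $M$-hub has weight in $[M/L^5,ML^5]$. To \emph{draw} an $M$-hub, we probe until we find one that has not been drawn before. We give up after
\[
N=\lceil L^5M^a\rceil
\]
probes.

Given the graph, a probe returns $v$ with probability $n^{-1}\sum_{u\sim v}1/D_u$. On $\mathcal D$ this is at most $L^2w_v/n$, and it is at least $w_v/(2L^3n)$ when $w_v\ge L^2$. If $n^{o(1)}$ hubs have been drawn so far, a probe therefore finds a new one with probability at least $M^{-a}/L^4$. Hence, on $\mathcal D$, a draw fails with probability at most $1/n$.

\paragraph*{The search.} The procedure $\mathrm{Tri}(M)$ draws one $M$-hub $h$ and then makes $N$ independent trials. In each trial it picks a random neighbor $v$ of $h$ and a random neighbor $u$ of $v$. It succeeds if, in some trial, $u$ is adjacent to $h$ and $D_u,D_v\le2L^2$. Its cost is $O(N)$.

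\begin{lemma}\label{lem:tri}
Let $L^{10}\le M\le\sqrt n$.
\begin{enumerate}
\item[(a)] If $T\le\tau/2$ and $M^a(M/n)^\theta\ge L^{14}$, then $\mathrm{Tri}(M)$ succeeds on $\GIRG(T)$ with high probability.
\item[(b)] The probability that $\mathcal D$ holds and $\mathrm{Tri}(M)$ succeeds is $\lesssim M^a(M/n)^\theta$ on $\GIRG(T)$, for any fixed $T>1$. It is $\lesssim M^{1+a}/n$ on $\mathcal N_\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r=(M/(nL^6))^T$. Take any vertex $h$ of weight at least $M/L^5$, and the ball of volume $r$ around $x_h$. By~\eqref{eq:p}, every other vertex in the ball is adjacent to $h$. Two vertices in the ball satisfy $V(x_u-x_v)\le2^dr$, so they are adjacent with probability at least $cL^6/M$. Since $T=1+\theta/2<3/2$, we have $nr\ge L^{-9}M(M/n)^{\theta/2}$.

By Chernoff's bound, the ball contains at least $nr/4$ light vertices, and these span at least
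\[
c(nr)^2L^6/M\ge L^{-13}M(M/n)^\theta
\]
edges. Both numbers are at least a positive power of $n$, because the hypothesis gives $M(M/n)^\theta\ge M^{1-a}$ and $M\ge n^{\theta/(a+\theta)}$. Thus, with high probability, the bounds hold for all such $h$ simultaneously.

On $\mathcal D$, a trial selects a given one of these edges with probability at least $1/(6L^4M)$, and then it succeeds. So each trial succeeds with probability at least $L^{-18}(M/n)^\theta\ge L/N$.

(b) On $\mathcal D$, success requires a triangle $(h,v,u)$ with $w_h\in[M/L^5,ML^5]$ and $w_u,w_v\le L^5$. A given such triangle is found with probability $\lesssim(NM/n)(N/M)=N^2/n$. The expected number of triples with these weights is $\lesssim n^3M^{-1-a}$. In a null model, each forms a triangle with probability $\lesssim M^2/n^3$. In the GIRG, applying~\eqref{eq:conv} with $b=M/(nL^5)\le b_{hv}$ bounds this probability by $\lesssim(M^2/n^3)(M/n)^{\theta-1}$. Multiplying the three factors gives both claims.
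\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $T<\tau/2$]
Define $M$ by $M^a(M/n)^\theta=L^{14}$. Since $\theta<a$, we have $M\le\sqrt n$. Accept if $\mathrm{Tri}(M)$ succeeds. The cost is $\lesssim n^\phi$. Lowering the temperature lowers $\theta$, so Lemma~\ref{lem:tri}(a) applies at every $T'\in(1,T]$. A null model is accepted with probability at most $\Prob(\mathcal D^c)+n^{(a-1)/2+o(1)}\to0$.
\end{proof}

\section{Clique search: $1/T\le2/\tau$}\label{sec:cli}
As $T$ approaches $\tau/2$, the hub in the triangle search reaches weight $\sqrt n$. At that point it becomes affordable to collect several such hubs and to compare them directly. We use the observation of~\cite{source} that geometry favors cliques on more than $2T$ vertices.

Let $b=n^{-o(1)}$ with $b\le L^{-11}$, let $m=n^{o(1)}$, and put $M=\sqrt{bn}$. The procedure $\mathrm{Cli}(b,m,k)$ draws $m$ distinct $M$-hubs and queries all their pairs. It succeeds if they contain a $k$-clique. It uses $O(mN+m^2)$ queries and $O(k^2m^k)$ further steps.

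\begin{lemma}\label{lem:cli}
The following hold, where $k$ may depend on $n$.
\begin{enumerate}
\item[(a)] If $m\ge kL(L^{11}/b)^T$, then $\mathrm{Cli}(b,m,k)$ succeeds on $\GIRG(T)$ with high probability.
\item[(b)] The probability that $\mathcal D$ holds and the search succeeds is at most $(mL^{13})^kP_k$. Here $P_k=(bL^{11})^{k(k-1)/2}$ on $\mathcal N_\Lambda$, and $P_k=(2(bL^{10})^T)^{k-1}$ on $\GIRG(T)$ if $k\ge4T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\mathcal D$, all draws succeed with probability at least $1-m/n$. Divide the torus into at most $L(L^{11}/b)^T$ cubes of side at most $(b/L^{11})^{T/d}$. Two $M$-hubs satisfy $b_{uv}\ge b/L^{10}$, so by~\eqref{eq:p} they are adjacent whenever they share a cube. By the pigeonhole principle, some cube contains $k$ of the drawn hubs.

(b) On $\mathcal D$, $k$ given vertices all occur among $mN$ probes with probability at most $\prod_v(mNL^2w_v/n)$. Moreover,
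\[
mNL^2\,\E[w;\,w\ge M/L^5]\le mL^{13}.
\]
By a union bound over $k$-tuples, it remains to show that $k$ vertices with given weights at most $ML^5$ form a clique with probability at most $P_k$. In a null model this holds because $p_{uv}\le bL^{11}$.

In the GIRG, $p_{uv}\le\min(1,(r/V(x_u-x_v))^{1/T})$ with $r=(bL^{10})^T$. The inequality between geometric and arithmetic means gives
\[
\prod_{u<v}p_{uv}\le\frac1k\sum_u\prod_{v\ne u}p_{uv}^{k/2}.
\]
Given $x_u$, the factors of the last product are independent. For $k\ge4T$, each has mean at most $\int_0^1\min(1,(r/t)^2)\,dt\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $T\ge\tau/2$]
Take $k=\lceil2T\rceil+3$, $b=L^{-27-22T}$ and $m=\lceil kL(L^{11}/b)^T\rceil$. Accept if $\mathrm{Cli}(b,m,k)$ succeeds. The cost is at most $n^{a/2}L^C$, and Lemma~\ref{lem:cli}(a) applies at every $T'\in(1,T]$. Since $(k-1)/2\ge T+1$, a null model is accepted with probability at most
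\[
\Prob(\mathcal D^c)+\big(mL^{13}(bL^{11})^{T+1}\big)^k\le\Prob(\mathcal D^c)+(bL^{26+22T})^k\to0.\qedhere
\]
\end{proof}

\section{Estimating the temperature}\label{sec:temp}
The two lemmas also say when the searches fail. The size of the first successful search therefore measures $T$.

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Let $b=e^{-\sqrt L}$ and $k=\lceil\log L\rceil$. The algorithm has two stages.
\begin{enumerate}
\item Run $\mathrm{Tri}(M)$ for the powers of two $M\in[L^{10},\sqrt{bn}]$, in increasing order. At the first success $\hat M$, solve $\hat M^a(\hat M/n)^{\hat\theta}=1$ and output $\hat T=1+\hat\theta/2$.
\item If there was no success, run $\mathrm{Cli}(b,m,k)$ for $m=2,4,8,\dots$. At the first success $\hat m$, output $\hat T=\log\hat m/\log(1/b)$.
\end{enumerate}

Let $T<\tau/2$. By Lemma~\ref{lem:tri}, with high probability the first success occurs when $M^a(M/n)^\theta$ is within a polylogarithmic factor of one. Thus $\hat M=n^{\theta/(a+\theta)+o(1)}$, which lies in the range of the first stage. It follows that $\hat\theta\to\theta=2T-2$, and the cost is $n^{\phi+o(1)}$.

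Let $T\ge\tau/2$. Now $\theta=a$, so the probability that $\mathcal D$ holds and the first stage succeeds is $\lesssim b^a$, which tends to zero. By Lemma~\ref{lem:cli}(a), $\hat m\le b^{-T-o(1)}$ with high probability. Fix $\eta>0$. There are $O(\sqrt L)$ rounds with $m\le b^{-T+\eta}$, and for each of them the bound of Lemma~\ref{lem:cli}(b) is at most $b^{k(\eta-o(1))}$. Hence $\hat T\to T$. Since $\hat m^k=n^{o(1)}$, the cost is $n^{a/2+o(1)}$.
\end{proof}

\section{Optimality among all algorithms}\label{sec:lower}
Fix $T$, and with it $\theta$, $s$ and $\beta$. For every $T'\in[T,\infty]$, the kernel $K=K_{T'}$ is even and satisfies
\begin{equation}\label{eq:K}
\int K=1,\qquad 1-1/T\le K\le V^{-\beta}.
\end{equation}
We use nothing else about $K$. In this section $p$ denotes~\eqref{eq:p} with kernel $K$.

We compare the graph with a \emph{reference forest} that does not depend on $K$. Its vertices have independent weights, with density $\rho$ for roots and $\rho^*$ for all others. A vertex of weight $w$ has $\Poi(w)$ children, and each vertex query returns a new root. Theorem~\ref{thm:main}(ii) follows by applying the next proposition to $K_T$ and to $K_{T'}$.

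\begin{proposition}\label{prop}
Let $\eps=L^{-A}$ for a sufficiently large absolute constant $A$, and assume~\eqref{eq:K}. For every algorithm with $Q\le\eps^2n^\phi$ queries, the transcripts on the graph and on the reference forest are at total variation distance $o(1)$.
\end{proposition}

We first replace the reference forest by a forest with positions. We then show that the algorithm is unlikely to close a cycle in it. Finally we pass from this forest to the graph.

\paragraph*{Conventions.} Define $W$ and $\delta$ by $\delta=W/n$ and $W^a\delta^\theta=\eps$. Using $\theta\le a<1$, we obtain
\begin{equation}\label{eq:scales}
Q\le\eps W^a,\qquad \delta\le\delta^\theta=\eps W^{-a},\qquad W^2/n\le\eps.
\end{equation}
We may assume that the algorithm is deterministic, never repeats a query, and is told the degree of each vertex on first seeing it. Such a vertex is called \emph{visited}. We write $u<v$ if $u$ is visited before $v$.

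We implement vertex queries through an auxiliary vertex $o$, which is visited first. It is joined to each vertex $z$ independently with probability $p_{oz}=\delta$. The $i$th vertex query returns the $i$th entry of its randomly ordered list, and its edges are otherwise invisible. This changes the law of the transcript by $o(1)$, because $o$ has about $W\gg Q$ neighbors and $Q^2\ll n$. We \emph{abort} a run if this list is exhausted, or if a query returns a new vertex whose visit would violate
\begin{equation}\label{eq:budget}
\sum_{v\ne o\text{ visited}}w_v^a\le W^a.
\end{equation}
Since $a<1$, \eqref{eq:budget} implies $\sum w_v\le W$.

The \emph{mark} of a vertex is its position together with its weight, and $\pi$ denotes the law of a mark. Put
\[
\lambda_v=n\int p_{vz}\,\pi(dz),\qquad \nu_v(dz)=np_{vz}\,\pi(dz)/\lambda_v.
\]
Thus $\lambda_o=W$ and $\nu_o=\pi$. For $v\ne o$, $\lambda_v=\lambda(w_v)$ depends only on the weight. By~\eqref{eq:K}, $cw\le\lambda(w)\le w$ for $w\le W$. Under $\nu_v$, the weight then has a density that is at most $C\rho^*$ and does not depend on $x_v$.

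\subsection{A forest does not reveal its kernel}
In the \emph{geometric forest}, starting from $o$, each vertex $v$ has $Z_v\sim\Poi(\lambda_v)$ children with independent marks of law $\nu_v$. Let $\mathcal R$ be the event that the run on this forest is not aborted, and that $Z_v\le L^2\lambda_v$ and $Z_v+1\ge\lambda_v/L^2$ for all visited $v$, including $o$.

\begin{lemma}\label{lem:forest}
We have $\Prob(\mathcal R^c)\lesssim\eps$. The transcripts on the geometric forest and on the reference forest are at total variation distance $\lesssim\sqrt\eps$.
\end{lemma}

\begin{proof}
Given the past, each new vertex satisfies $\E\min(w^a,W^a)\le CL$. By Markov's inequality, \eqref{eq:budget} fails with probability at most $CLQW^{-a}\lesssim\eps$. The other requirements of $\mathcal R$ follow from Poisson tail bounds.

For the second claim, \eqref{eq:K} gives $\int K\,1_{\{K\ge t\}}\le Ct^{-s}$ for all $t>0$. Let $\zeta=w'K(x')/\mu$ with $(x',w')\sim\pi$. Then $\E\zeta=1$, and $\E[\zeta;\zeta\ge t]\le Ct^{-s}$ because $s<a$. From $\lambda(w)=\E\min(n,w\zeta)$ we obtain
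\[
0\le1-\lambda'(w)=\E[\zeta;\zeta\ge n/w]\le C(w/n)^s.
\]
Define $\psi(w)=1+\lambda(w)-\lambda(1)$. On $[1,W]$, each of $\psi'(w)$, $\psi(w)/w$ and $\lambda(w)/w$ equals $1+O(\delta^s)$. Also $0\le1-\lambda(1)\le Cn^{-s}$.

At each visit, add a \emph{reported weight} to the transcript. It is $\psi(w_v)$ in the geometric forest and $w_v$ in the reference forest. Stop if it exceeds $\psi(W)$, which has probability $O(W^{-a})$ per visit in either forest. We bound the squared Hellinger distance $H^2$ between the laws of one visit, given the same past.

In the geometric forest, a child of $v\ne o$ has weight density
\[
\rho^*(w)(1-\Delta(w))\,w_v/\lambda_v,\qquad 0\le\Delta(w)\le C(w_vw/n)^s\le C(\delta w)^s,
\]
where $\Delta$ is the relative loss caused by the minimum in~\eqref{eq:p}. The reference density, pulled back by $\psi$, is $\rho^*(\psi(w))\psi'(w)=\rho^*(w)(1+O(\delta^s))$ on $[1,W]$. The reported weights therefore satisfy
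\[
H^2\le C\int_1^W(\delta w)^\theta\rho^*(w)\,dw+CW^{-a}\lesssim W^{-a}.
\]
The same holds for children of $o$, with $\rho$ in place of $\rho^*$ and with no loss.

Given the reported weight $t\ge1$, the numbers of children are Poisson with means $t-1+\lambda(1)$ and $t$. This adds at most $Cn^{-\theta}\le CW^{-a}$ to $H^2$. The total over all visits is $\lesssim QW^{-a}\le\eps$, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\subsection{Cycles are unlikely to close}
Consider a run on the geometric forest. Call a pair of visited vertices other than $o$ \emph{open} if neither is the parent of the other. For visited $v$ define
\[
g_v(z)=\prod_{u<v}(1-p_{uz}),\qquad y_v=\lambda_v\int(1-g_v)\,d\nu_v,\qquad \sigma_v=\sum_{u:\,\{u,v\}\text{ open}}p_{uv},
\]
where the product includes $u=o$. The quantity $y_v$ measures how much the neighborhood of $v$ would overlap with earlier neighborhoods in the graph. The product telescopes, so that
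\begin{equation}\label{eq:tele}
y_v=\sum_{u<v}n\int p_{vz}\,p_{uz}\,g_u(z)\,\pi(dz).
\end{equation}
Let $q_v$ be one plus the number of neighbor queries at $v$. Then $\sum_{v\ne o}q_v\le2Q$. We will control the chance of meeting a cycle by
\[
\Gamma=\sum_{v\ne o}\frac{q_v}{w_v}(y_v+\sigma_v)+\sum_{\{u,v\}\text{ open and queried}}p_{uv}.
\]

\begin{lemma}\label{lem:gamma}
$\Prob(\mathcal R\cap\{\Gamma>\sqrt\eps\})\lesssim\sqrt\eps$.
\end{lemma}

\begin{proof}
Condition on the transcript, on $Z_o$ and on the visited weights, and assume that $\mathcal R$ holds. All expectations below are conditional. Weights and offspring numbers are generated without reference to positions. The displacements along visited edges are therefore independent. They can be taken uniform on edges at $o$. On any other edge $e$, their density is at most $C\kappa_{b_e}$, by~\eqref{eq:K} and because $b_e\le W^2/n\le1$.

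Call an edge not at $o$ \emph{short} if its displacement satisfies $V\le\delta^{1/\beta}$, and call all other edges \emph{long}. An edge is short with probability at most $C\delta^s$. Restricted to being long, its displacement has density at most $C\kappa_\delta$. Let $\mathcal G$ be the event that no visited vertex is joined to its grandparent by two short edges. Then $\Prob(\mathcal G^c)\le CQ\delta^\theta\le C\eps$. By Markov's inequality, it suffices to prove $\E[\Gamma;\mathcal G]\lesssim\eps$.

Let $\{u,v\}$ be open. If the path between $u$ and $v$ passes through $o$, then $x_u-x_v$ is uniform and $\E p_{uv}\le b_{uv}$. Otherwise, let $e$ be an edge of the path, and fix all displacements except those of $e$ and of one other edge of the path. Then~\eqref{eq:conv} gives
\begin{align}
\E p_{uv}&\le Cb_{uv}\max(b_{uv},b_e)^{\theta-1},\label{eq:P1}\\
\E[p_{uv};\,e\text{ long}]&\le Cb_{uv}\max(b_{uv},\delta)^{\theta-1}.\label{eq:P2}
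\end{align}
Both right-hand sides are at least $b_{uv}$, so paths through $o$ are covered by the estimates that follow.

\emph{Pair queries.} There are at most $Q$ distinct queried pairs. By~\eqref{eq:P1}, H\"older's inequality and~\eqref{eq:budget}, their expected contribution is at most
\[
C\sum_{\text{queried}}b_{uv}^\theta\le CQ^{1-\theta/a}\Big(\sum_{u,v}b_{uv}^a\Big)^{\theta/a}\le CW^{a-\theta}(W^2/n)^\theta=C\eps.
\]

\emph{The terms $\sigma_v$.} Suppose first that $u$ and $v$ have the same parent $h\ne o$. Apply~\eqref{eq:P1} with $e=hu$. There are at most $Z_h\le L^2w_h$ such $u$, so H\"older's inequality gives
\[
\sum_u\E p_{uv}\le Cw_vn^{-\theta}w_h^{\theta-1}\sum_uw_u^\theta\le Cw_vn^{-\theta}(Z_h/w_h)^{1-\theta}W^\theta\lesssim w_v\delta^\theta.
\]
For any other open pair whose path avoids $o$, the path contains a vertex, its parent and its grandparent. On $\mathcal G$, one of the two edges between these is long. By~\eqref{eq:P2}, all remaining $u$ together contribute at most $C\delta^{\theta-1}\sum_ub_{uv}\le Cw_v\delta^\theta$. Hence $\E[\sigma_v;\mathcal G]\lesssim w_v\delta^\theta$.

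\emph{The terms $y_v$.} Attach to $v$ an extra child $z$ with mark of law $\nu_v$, so that $\E y_v=\lambda_v\E[1-g_v(z)]$. The event $w_z>W$ has probability $O(W^{-a})$. The event that the two edges above $z$ are both short has probability $O(\delta^\theta)$ when $w_z\le W$. Outside these events we use
\[
1-g_v(z)\le\delta+\sum_{o\ne u<v}p_{uz}.
\]
A vertex $u<v$ is not a descendant of $v$, so the path from $z$ to $u$ begins with the two edges above $z$. One of them is long, and~\eqref{eq:P2} applies. Since $\theta\le a<1$, we have $b\max(b,\delta)^{\theta-1}\le b^a\delta^{\theta-a}$. The sum therefore contributes at most
\[
C\delta^{\theta-a}n^{-a}\,\E[w_z^a;\,w_z\le W]\sum_uw_u^a\lesssim\delta^\theta.
\]
Hence $\E y_v\lesssim w_vW^{-a}$.

Together with~\eqref{eq:scales}, the three bounds give $\E[\Gamma;\mathcal G]\lesssim\eps+QW^{-a}\lesssim\eps$.
\end{proof}

\subsection{From the forest to the graph}
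\paragraph*{Poissonization.} We may replace the number of vertices by $n'\sim\Poi(n)$, keeping $p$ unchanged. To see this, build the two graphs with common marks, edges and relative list orders, and run the algorithm on the smaller one. The $|n'-n|$ extra vertices are independent of this run. By~\eqref{eq:budget}, each is adjacent to a visited vertex, including $o$, with probability at most $2\delta$. If none is, the two runs agree. They thus differ with probability at most $2\delta\sqrt n\le2\sqrt\eps$.

\paragraph*{Two explorations.} Whenever the algorithm visits $v$, we \emph{expose} $v$: we reveal all its neighbors and their marks, without showing them to the algorithm. The neighbors revealed for the first time are the \emph{children} of $v$. Its other neighbors, except for its parent, are \emph{old}, and $B_v$ is their number. We also abort if a neighbor query returns an old neighbor, or if a queried open pair is adjacent. Until then the visited vertices form a tree, and $g_v$ and $y_v$ are defined as before.

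Just before $v$ is exposed, the unrevealed vertices form a Poisson process with intensity $ng_v\pi$. The exposure can therefore be generated in three steps.
\begin{enumerate}
\item Determine the old neighbors. Edges to exposed vertices are already known, and edges to the other revealed vertices are independent coin flips.
\item Draw $Z_v\sim B_v+\Poi(\lambda_v-y_v)$.
\item Create $Z_v-B_v$ children, with independent marks of law $\nu_v^\circ=\lambda_vg_v\nu_v/(\lambda_v-y_v)$, and order the list at random.
\end{enumerate}
We call this the \emph{true exploration}. The \emph{decoupled exploration} differs only in step 2. It draws $Z_v\sim\Poi(\lambda_v)$, and aborts if $Z_v<B_v$.

\begin{lemma}\label{lem:couple}
The decoupled exploration and the geometric forest can be coupled so that the following hold outside an event of probability $\lesssim\eps^{1/4}$. Neither run is aborted, the transcripts agree, and
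\begin{equation}\label{eq:load}
\sum_{v\ne o}\frac{B_v+y_v}{w_v}\le\eps^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Run the algorithm on the forest, and call the $Z_v$ children of a visited vertex $v$ its \emph{slots}. We build the decoupled exploration from this run, with extra randomness.
\begin{itemize}
\item A slot of $v$ with mark $z$ keeps its mark with probability $g_v(z)$. Otherwise the mark is redrawn from $\nu_v^\circ$. The resulting mark has law $\nu_v^\circ$.
\item Each pair of slots receives an edge coin, with the probability $p$ given by the resulting marks. These coins are used in step 1.
\item The old neighbors of $v$ overwrite the first $B_v$ of its slots in an independent random order. Overwritten slots are discarded.
\end{itemize}
This generates the decoupled exploration, with the same transcript as the forest, until one of three failures occurs:
\begin{enumerate}
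\item[(F1)] a visited slot was redrawn;
\item[(F2)] a visited slot was overwritten, or $B_v>Z_v$ for some $v$;
\item[(F3)] the coin of a queried open pair shows an edge.
\end{enumerate}
By Lemmas~\ref{lem:forest} and~\ref{lem:gamma}, we may restrict to $\mathcal R\cap\{\Gamma\le\sqrt\eps\}$. On this event $y_v\le\lambda_v/2$ for all visited $v$.

Given the past of the forest run, a newly visited slot of $v$ is redrawn with probability $y_v/\lambda_v$. On our event, these conditional probabilities sum to at most $C\sqrt\eps$. Stopping before their sum exceeds this value shows that (F1) contributes probability at most $C\sqrt\eps$.

Now condition on the whole forest run, including the visited marks, and on the absence of (F1). The unvisited slots of $u$ have independent marks of law $\nu_u^\circ$. Let $B_v^+\ge B_v$ count the slots of vertices $u<v$, other than $v$ and its parent, whose coin with $v$ shows an edge. Such a slot, if it is ever visited, forms an open pair with $v$. Since $Z_u/(\lambda_u-y_u)\le2L^2$, equation~\eqref{eq:tele} yields
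\[
\E B_v^+\le\sigma_v+\sum_{u<v}Z_u\int p_{vz}\,\nu_u^\circ(dz)\le\sigma_v+2L^2y_v.
\]
Given $B_v^+$, failure (F2) occurs at $v$ with probability at most $2q_vB_v^+/(Z_v+1)\lesssim q_vB_v^+/w_v$. So (F2) has probability $\lesssim\Gamma$, while (F3) has probability at most $\Gamma$. Finally, $\E\sum_v(B_v^++y_v)/w_v\lesssim\Gamma\le\sqrt\eps$, and Markov's inequality gives~\eqref{eq:load}.
\end{proof}

It remains to show that exact degrees do not betray the overlaps. The number $B_v$ can be large for a hub. However, it compensates the deficit $y_v$ in step 2 up to square-root fluctuations.

\begin{lemma}\label{lem:conc}
In the true exploration, with probability $1-o(1)$, every exposed vertex satisfies
\begin{equation}\label{eq:conc}
|B_v-y_v|\le L^2\sqrt{1+y_v}.
\end{equation}
\end{lemma}

\begin{proof}
By the Mecke formula~\cite[Theorem 4.1]{last2017}, the expected number of violating vertices is $n$ times the probability that one added vertex $v$, with mark of law $\pi$, is exposed and violates~\eqref{eq:conc}. Fix its mark. Color every other vertex red if it is adjacent to $v$, and let exposures also reveal colors. The red vertices form a Poisson process with intensity $np_{vz}\pi(dz)$.

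As long as $v$ has not been exposed, exposing $u$ reveals a conditionally Poisson number of new red vertices, with mean $n\int p_{vz}p_{uz}g_u(z)\pi(dz)$. Let $R$ and $Y$ be the running totals of these numbers and of their means. For each $t$, the process $\exp(tR-(e^t-1)Y)$ is a martingale. For $|t|\le1$ we have $e^t-1\le t+t^2$. By the maximal inequality, with probability at least $1-n^{-3}$,
\[
t(R-Y)\le t^2Y+3L\qquad\text{at all times.}
\]
Take a union bound over $t=\pm2^{-j}$ with $0\le j\le L$. When $v$ is exposed, $Y=y_v\le W$ by~\eqref{eq:tele}. Also $R\in\{B_v,B_v+1\}$, according to whether or not the parent of $v$ is $o$. Choosing $|t|$ within a factor two of $(1+y_v)^{-1/2}$ gives~\eqref{eq:conc}. The expected number of violating vertices is thus $O(Ln^{-2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Stop both explorations just before step 2 if~\eqref{eq:conc} fails for the current vertex $v$, or if the sum in~\eqref{eq:load}, taken up to and including $v$, exceeds $\eps^{1/4}$.

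If we do not stop, then $y_v\le\lambda_v/2$ and $(B_v-y_v)^2\lesssim B_v+y_v$. The latter follows from~\eqref{eq:conc} when $B_v+y_v\ge1$, and otherwise from $B_v=0$ and $y_v<1$. By Lemma~\ref{lem:poi}, the two versions of step 2 then satisfy $H^2\lesssim(B_v+y_v)/w_v$. They coincide at $v=o$, and all other transitions are identical. By Lemma~\ref{lem:chain}, the stopped explorations can be coupled to agree outside an event of probability $\lesssim\eps^{1/8}$.

When they agree, a stop occurs in both or in neither. The first reason for stopping is unlikely in the true exploration, by Lemma~\ref{lem:conc}. The second reason, and any abort, is unlikely in the decoupled exploration, by Lemma~\ref{lem:couple}. That lemma also matches the decoupled transcript with the geometric forest, and Lemma~\ref{lem:forest} matches the latter with the reference forest. The total error is $L^{O(1)}\eps^{1/8}+o(1)$, which vanishes when $A$ is large.
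\end{proof}

\section{Conclusion}\label{sec:conc}
For $\tau\in(2,3)$ and fixed $T>1$, detecting weak geometry and estimating its temperature have the same query exponent $\phi$. Polynomially below this cost, the network is indistinguishable from a forest that does not depend on the geometry. Just above it, a single triangle or clique excludes all bounded perturbations of the Chung-Lu model.

The formula $1/\phi=1/a+1/\theta$ has a direct reading. With $Q$ queries one reaches a hub of weight about $Q^{1/a}$. For $T<\tau/2$, a trial at this hub closes a triangle with probability about $(Q^{1/a}/n)^\theta$, and detection begins when $Q$ trials suffice. For $T\ge\tau/2$, one has to reach weight $\sqrt n$, and this is enough at every temperature.

Several questions remain. We have not determined the logarithmic factors. Those in the clique search grow with $T$, so our bounds give no guarantee at moderate $n$ and high temperature. The class $\mathcal N_\Lambda$ does not cover small dense communities with unbounded affinities. The lower bound concerns the queries of Section~\ref{sec:model}, and access to sorted or complete adjacency lists may lower the exponent. Finally, it would be interesting to find the corresponding exponent for $\tau\ge3$, where hubs are much harder to reach.

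\appendix
\section{Auxiliary inequalities}\label{ap}
The following estimates are of standard type, and we include proofs for completeness.

\begin{lemma}\label{lem:conv}
For $0<b\le1$, we have $\|\kappa_0*\kappa_0*\kappa_b\|_\infty\le Cb^{\theta-1}$.
\end{lemma}

\begin{proof}
Split the integral defining $(\kappa_0*\kappa_0)(x)$ into the balls of radius $|x|/2$ around $0$ and $x$, and the remainder. Since $1/2<\beta<1$, each part is at most $CV(x)^{1-2\beta}$. The integral of a product of nonnegative functions is at most the integral of the product of their decreasing rearrangements (the Hardy-Littlewood inequality). The norm is therefore at most
\[
C\int_0^1t^{1-2\beta}\min(1/b,t^{-\beta})\,dt\le Cb^{(2-3\beta)/\beta}=Cb^{\theta-1}.
\]
Here we split the integral at $t=b^{1/\beta}$ and used $2/3<\beta<1$.
\end{proof}

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $H$ is a metric that bounds the total variation distance, and that $H^2$ is at most the Kullback-Leibler divergence. Also, $H^2(\Poi(t),\Poi(t'))\le(\sqrt t-\sqrt{t'})^2\le(t-t')^2/t$.

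\begin{lemma}\label{lem:chain}
Consider two processes with a bounded number of steps on the same space of histories. Let $h_i$ be the value of $H^2$ between their laws for step $i$, given the same history. If $\sum_ih_i\le\eta$ along every history, then the processes are at total variation distance at most $\sqrt\eta$.
\end{lemma}

\begin{proof}
Assume $\eta\le1$. We show by induction on the number of steps that the affinity $\int\sqrt{dP\,dP'}=1-H^2/2$ is at least $1-\eta/2$. Conditioning on the first step and applying the induction hypothesis bounds it below by $(1-h_1/2)(1-(\eta-h_1)/2)\ge1-\eta/2$.
\end{proof}

\begin{lemma}\label{lem:poi}
For an integer $B\ge0$ and $0\le y\le\lambda/2$,
\[
H^2\big(B+\Poi(\lambda-y),\Poi(\lambda)\big)\le\frac{4B+2(B-y)^2}{\lambda}.
\]
\end{lemma}

\begin{proof}
Put $f=\lambda-y$. The log-likelihood ratio of $B+\Poi(f)$ to $\Poi(f+B)$ at the point $B+j$ is
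\[
B+j\log f-(j+B)\log(f+B)+\sum_{i=1}^B\log(j+i).
\]
By Jensen's inequality, its mean over $j\sim\Poi(f)$ is at most
\[
\sum_{i=1}^B\log(f+i)-\int_f^{f+B}\log t\,dt\le\log(1+B/f)\le2B/\lambda.
\]
Moreover, $H^2(\Poi(f+B),\Poi(\lambda))\le(B-y)^2/\lambda$. The triangle inequality for $H$ gives the claim.
\end{proof}

\end{document}
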